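# Adaptive Noisy Optimization of Every Quasi-Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of noisy optimization for arbitrary fitness functions with convex sublevel sets, with no assumption of continuity, growth or conditioning. The cost is governed by an explicit number $H$ that depends only on the distribution of the fitness values. For every such distribution, order $H$ evaluations are necessary even if the distribution is known. One algorithm, which does not know it, needs $e^{O(D)}H$ evaluations in dimension $D$, up to logarithms. The exponential factor is unavoidable in general. However, the same algorithm always succeeds with $\mathrm{poly}(D)H^2$ evaluations, and with $\mathrm{poly}(D)H$ for regular distributions. When points are ranked against Cauchy random search, the dependence on $D$ disappears.

## 1 Introduction

A noisy optimizer rarely knows how steep the fitness is, or how large the noise is near the optimum. Rolet and Teytaud [20] showed that one algorithm, based on races, reaches precision $\tilde O(1/n)$ or $\tilde O(1/\sqrt n)$ on the sphere, according to whether the noise vanishes at the optimum. For a general increasing transformation of the sphere they proved consistency only. They expected adaptivity to extend far beyond spheres.

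The natural class for this question is that of *quasi-convex* functions, which is invariant under affine changes of coordinates and under increasing transformations of the values. Earlier results cover parts of it. Noisy *convex* functions can be optimized at a cost polynomial in the dimension [1,16]. Methods invariant under increasing transformations have been analyzed with exact comparisons [6,21], and with noisy comparisons under strong convexity and smoothness [8]. Continuous unimodal bandits have been studied in dimension one [5,23]. Volumes of sublevel sets govern the rates for Hölder functions [22]. Adaptive random search has been analyzed under noise when a suitable sampler of improving points is assumed [12].

This paper treats the whole class. It gives a lower bound for every distribution of fitness values (Theorem 1), and one algorithm matching all these bounds within logarithmic factors in fixed dimension (Theorem 3). To our knowledge, this algorithm is also the first for the class with a cost polynomial in the dimension. Theorem 2 shows that these two guarantees cannot be merged into one. Theorem 4 gives a bound that is free of the dimension.

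Several ingredients are borrowed. Descending through sublevel sets comes from [3,18], trying all trade-offs between population size and resampling from [11], and approximating a convex body through an $\varepsilon$-net from [15]. Sampling with inexact values goes back to [2], and Theorem 4 uses a simple variant of the subspace sampling of [10]. The main additional idea is Eq. 8: integrating a clipped quasi-convex function along rays produces a *convex* function that can be estimated under noise.

Section 2 defines the complexity measures, and Section 3 proves the lower bounds. Section 4 analyzes a race within a population. Section 5 gives the algorithm and the upper bounds. Section 6 discusses what remains open.

## 2 Framework

The domain $X\subset\mathbb R^D$ is a known bounded convex set with nonempty interior, and $\mu$ is the uniform probability on $X$. The fitness $f:X\to[0,1]$ is measurable and has convex sublevel sets. As in [20], a request at $x$ returns an independent draw of a random variable satisfying

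$$Rand(x)\in[0,1],\qquad \mathbb E[Rand(x)]=f(x).$$

Only requests are counted. Lower bounds use Bernoulli noise, while upper bounds hold for all such noises. We write $\mathbb B$ for the unit ball and $C$ for universal constants.

Values are measured on the variance-stabilizing scale $F=\arcsin\sqrt f\in[0,\pi/2]$, with $F=+\infty$ outside $X$. Define

$$K_\theta=\{F\le\theta\},\qquad v(\theta)=\mu(K_\theta),\qquad Q(u)=\min\{\theta: v(\theta)\ge u\}.$$

The quantile function $Q$ is called the *profile* of $f$, and we set $Q(0)=Q(0^+)$.

The *rank* of $x$ is $v(F(x))$, the fraction of the domain that is at least as good as $x$. The goal is a point of rank less than $\alpha$, or equivalently a point with $F(x)<Q(\alpha)$. Noise-free random search needs about $1/\alpha$ evaluations for this. On a sphere, precision $\epsilon$ corresponds to $\alpha$ of order $\epsilon^D$.

**Complexity measures.** Within the best fraction $u$ of the domain, the mean squared improvement is

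$$V(u)=\int_0^1\big(Q(u)-Q(pu)\big)^2\,dp.$$

Set

$$H(\alpha)=\sup_{\alpha\le u\le1}\frac1{V(u)},\qquad \bar H(\alpha)=\inf_{0<p<1}\ \sup_{\alpha\le u\le1}\frac1{p\,(Q(u)-Q(pu))^2}.\tag{1}$$

For every $p$, monotonicity of $Q$ gives

$$p\,(Q(u)-Q(pu))^2\le V(u)\le\frac{\pi^2p}4+(Q(u)-Q(pu))^2.$$

Taking $p=1/(5H)$ on the right yields

$$H\le\bar H\le10H^2.\tag{2}$$

Call the profile *$\kappa$-regular* if $Q(u)-Q(pu)\le\kappa p^{-1/4}(Q(u)-Q(u/2))$ for all $u\ge\alpha$ and $p\in(0,1)$. Then $V(u)\le2\kappa^2(Q(u)-Q(u/2))^2$, so

$$\bar H\le4\kappa^2H.\tag{3}$$

## 3 Lower Bounds

Both bounds rely on a standard Hellinger argument.

**Lemma 1.** *Let $F_y$ be a random fitness and $F_0$ a fixed one, both on the scale $\arcsin\sqrt f$. Suppose that every fixed $x$ satisfies $\mathbb E_y(F_y(x)-F_0(x))^2\le V_0$ and is a successful output for $F_y$ with probability at most $s_0$. Then any algorithm making $n$ requests succeeds with average probability at most $s_0+1/5+25nV_0$.*

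**Proof.** Fix $y$ and the algorithm's random seed. Let $\Delta_t=F_y(x_t)-F_0(x_t)$, where $x_t$ is the $t$-th request. Interrupt the algorithm just before $\sum\Delta_t^2$ would exceed $1/25$.

The two Bernoulli laws at $x_t$ have Hellinger affinity $\cos\Delta_t$. Normalizing the geometric mean of the two laws at each step shows that the affinity of the interrupted transcripts is an average of products $\prod_t\cos\Delta_t$. Each product is at least $1-1/50$, so the total variation distance is at most $1/5$.

Hence the success probability under $F_y$ is at most $1/5$ plus the probability, under $F_0$, of an interruption or of an output successful for $F_y$. The uninterrupted run under $F_0$ does not depend on $y$. Averaging over $y$ and applying Markov's inequality completes the proof. □

**Theorem 1 (Lower bound for every profile).** *Fix any domain, any profile $Q$ and any $\alpha\in(0,1]$. For every algorithm making $n<H(\alpha)/500$ requests, there is a quasi-convex fitness with profile $Q$ on which it finds a point of rank less than $\alpha/10$ with probability below $1/2$.*

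**Proof.** Choose $u\in[\alpha,1]$ with $nV(u)<1/500$. Let $s(x)$ be the distribution function of the first coordinate under $\mu$, evaluated at $x_1$. Thus $s(x)$ is uniform on $[0,1]$.

Draw $y$ uniformly in $[0,u]$. Put $r_y(s)=s$ for $s>u$. For $s\le u$, let $r_y(s)$ be the length of $\{s'\in[0,u]:|s'-y|\le|s-y|\}$. Each set $\{r_y\le t\}$ is an interval of length $t$. Therefore $F_y(x)=Q(r_y(s(x)))$ is quasi-convex with profile $Q$.

For $s\le u$ we have $r_y(s)\ge|s-y|$, so $\mathbb P_y(r_y(s)\le pu)\le2p$. With $F_0(x)=Q(\max(s(x),u))$, this gives $\mathbb E_y(F_y(x)-F_0(x))^2\le2V(u)$. The rank of $x$ is at least $r_y(s(x))$, so we may take $s_0=1/5$. Lemma 1 bounds the success probability by $2/5+50nV(u)<1/2$. □

This construction uses only one coordinate. High dimension creates a further difficulty.

**Theorem 2 (An exponential factor is unavoidable).** *Fix $\beta\in(0,\pi/2)$, and let $r_0=\cos(\beta/2)$ and $r_1=\cos\beta$. On $X=\mathbb B$ there are a profile and a rank $\alpha$ such that, up to factors polynomial in $D$, $H(\alpha)\le(r_0/r_1)^D$, while finding a point of rank less than $\alpha$ with probability $1/2$ requires $r_1^{-D}$ requests.*

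The ratio of these quantities is $r_0^{-D}$, which is exponential in $D$. Letting $\beta\to0$ also shows that no upper bound $\mathrm{poly}(D,\log\frac1\alpha)\,H^q$ with $q<4/3$ can hold for all profiles.

**Proof.** Let $\lesssim$ and $\approx$ hide factors polynomial in $D$. A cap $\{x\cdot w\ge\sin\varphi\}$ of the unit ball or unit sphere, with $\varphi\in(0,\pi/2)$ fixed, has relative measure $\approx\cos^D\varphi$.

For a uniform unit vector $w$, define

$$B_w=\{x\in\mathbb B:x\cdot w\ge\sin\beta\},\qquad A_w(r)=\mathrm{conv}(r\mathbb B\cup B_w).$$

Let $\eta=\frac12(r_1/r_0)^{D/2}$, and set

$$F_w(x)=\begin{cases}1-x\cdot w,&x\in B_w,\\ 1+\eta\min\{r\ge r_0:x\in A_w(r)\},&x\notin B_w.\end{cases}$$

These functions are quasi-convex and share one profile. Take $\alpha=\mu(B_w)\approx r_1^D$.

*Bound on $H$.* Let $\xi=1-1/(2D)$, so that $\xi^D\ge1/2$. Contracting $B_w$ towards $w$ by the factor $\xi$ shows that $V(\alpha)\gtrsim1$.

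For $u>\alpha$, write $Q(u)=1+\eta r$. Since $A_w(\xi r)\supset\xi A_w(r)$, we have $\mu(A_w(\xi r))\ge u/2$. There are two cases.

- If $\xi r\ge r_0$, then $Q(u)-Q(u/2)\ge\eta r_0/(2D)$, so $V(u)\gtrsim\eta^2$.
- Otherwise $u\le2\mu(A_w(r_0))\lesssim r_0^D$, because $A_w(r_0)$ lies in a cylinder of radius $r_0$ and height 2. Then $V(u)\ge(\alpha/u)\sin^2\beta\gtrsim\eta^2$.

*Number of requests.* Let $F_0(x)=1+\eta\max(\|x\|,r_0)$. A fixed $x$ lies in $B_w$ with probability $\lesssim r_1^D$.

Suppose that $x\notin B_w$ and $F_w(x)\ne F_0(x)$, and put $e=x/\|x\|$. Then $\|x\|>r_0$, and $x\in A_w(r)$ for some $r<\|x\|$. So some $z\in B_w$ has $z\cdot e>r_0$. The angle between $z$ and $e$ is below $\beta/2$, and that between $z$ and $w$ is at most $\pi/2-\beta$. Hence $e\cdot w>\sin(\beta/2)$, which has probability $\lesssim r_0^D$.

Outside $B_w$, the two functions differ by at most $\eta$. Therefore

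$$\mathbb E_w(F_w(x)-F_0(x))^2\lesssim r_1^D+\eta^2r_0^D\lesssim r_1^D.$$

A successful output must lie in $B_w$, so Lemma 1 applies with $s_0,V_0\lesssim r_1^D$. □

## 4 Concentration Bounds and Population Races

Fix the total budget $n$ and a confidence parameter $\delta\in(0,1)$. Write $\ell=\log(4n/\delta)$.

**Estimates.** To *estimate $F(x)$ at precision $\zeta$*, average $\lceil\ell/\zeta^2\rceil$ requests and apply $\arcsin\sqrt{\cdot}$, obtaining $\hat F(x)$. Points outside $X$ get the value $+\infty$ and are charged the same cost.

Two Bernoulli laws at distance $\zeta$ on this scale have Kullback–Leibler divergence at least $-2\log\cos\zeta\ge\zeta^2$. The relative-entropy form of Hoeffding's inequality [7, Theorem 1] therefore gives $\mathbb P(|\hat F-F|>\zeta)\le\delta/(2n)$.

In the analysis, each estimate is projected onto $[F-\zeta,F+\zeta]$. This changes the whole execution with probability at most $\delta/2$.

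Every estimate records the upper bound $\hat F(x)+\zeta$. **The final output is the point with the smallest recorded bound.** We say that the algorithm *wins* once a recorded bound is below $Q(\alpha)$. Its output then has rank less than $\alpha$, whatever happens afterwards.

**Generators.** A *generator* is a procedure returning independent points with a common law $\nu$. It is *$(\theta,\Gamma)$-faithful* if $v(\theta)>0$ and, for some $\gamma\ge1/(\Gamma v(\theta))$,

$$\gamma\mu(S)-\tfrac1n\le\nu(S)\le8\gamma\mu(S)+\tfrac1n\quad\text{for all measurable }S\subset K_\theta.\tag{4}$$

Draw $M\le n$ points from a generator, and let $\#S$ count those in $S$. Consider the sets $K_t$ and their intersections with halfspaces. They have at most $(2M+1)^{D+2}$ traces on any $2M$ points. By the relative Vapnik–Chervonenkis inequality [4, Theorem 5.1], with probability at least $1-\delta/(2n)$ they all satisfy

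$$\tfrac12M\nu(S)-O(D\ell)\le\#S\le2M\nu(S)+O(D\ell).$$

At most $n$ populations are evaluated. At a further cost of $\delta/2$ in probability, we assume this inequality for all of them.

For a faithful generator, put $a=M\gamma/2$. With $b=CD\ell$, every set $S\subset K_\theta$ of the above form then satisfies

$$a\mu(S)-b\le\#S\le32a\mu(S)+b,\qquad\text{where}\quad\frac M{2\Gamma}\le a\,v(\theta)\le M.\tag{5}$$

---

**Algorithm 1.** Population race $Race(\nu,M,\zeta)$. The parameters $\Gamma\ge1$ and $\rho\le1/4$ are set in Section 5, and $m=128b/\rho$.

1. Draw $x_1,\dots,x_M$ from $\nu$, and estimate each $F(x_i)$ at precision $\zeta$.
2. Let $\hat k(t)$ be the number of estimates that are at most $t$. Look for a threshold $\tau$ such that
$$\hat k(\tau-\zeta)\ge m,\qquad\hat k(\tau+4\zeta)\le\min\Big(132\,\hat k(\tau-\zeta),\ \frac M{16\Gamma}\Big).\tag{6}$$
3. If there is one, *accept*, and return $\tau$ and $P=\mathrm{conv}\{x_i:\hat F(x_i)\le\tau+\zeta\}$.

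---

**Lemma 2 (An accepted race makes progress).** *If $\nu$ is $(\theta,\Gamma)$-faithful and the race accepts, then:*

*(a) $0<v(\tau)\le v(\theta)/4$ and $v(\tau+3\zeta)\le2^{15}v(\tau)$;*

*(b) $P\subset K_{\tau+2\zeta}$, and $P$ meets every halfspace containing a fraction at least $\rho$ of $K_\tau$;*

*(c) if $v(\tau)<\alpha$, the algorithm has won.*

**Proof.** Let $k(t)=\#K_t$, so that $\hat k(t-\zeta)\le k(t)\le\hat k(t+\zeta)$. Eq. 6 implies $M/(16\Gamma)\ge m$. Eq. 5 then gives $k(\theta)\ge M/(4\Gamma)>k(\tau+3\zeta)$, so $\tau+3\zeta<\theta$.

For $t\in[\tau,\tau+3\zeta]$ we have $k(t)\ge m\ge2b$, and Eq. 5 yields

$$k(t)/64\le a\,v(t)\le2k(t).$$

It follows that $v(\tau+3\zeta)\le128\cdot132\,v(\tau)$ and $0<av(\tau)\le M/(8\Gamma)\le av(\theta)/4$. This proves (a).

The inclusion in (b) follows from convexity of $K_{\tau+2\zeta}$. A halfspace as in (b) contains at least $\rho m/64-b>0$ sampled points of $K_\tau$, and these belong to $P$.

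Finally, some recorded bound is at most $\tau$, which proves (c). □

**Lemma 3 (A large enough race accepts).** *Let $\nu$ be $(\theta,\Gamma)$-faithful with $v(\theta)\ge\alpha$, and let $u=\max(\alpha,\ v(\theta)/(2^{10}\Gamma))$. Suppose that $Q(u)-Q(pu)\ge\eta>0$ and*

$$M\ge\frac{2^{12}\Gamma^2m}p,\qquad\zeta\le\frac\eta{8\lceil\log_2(2/p)\rceil}.\tag{7}$$

*Then the race accepts or the algorithm wins.*

**Proof.** Let $I=[Q(pu),Q(pu)+\eta)$. For $t\in I$ we have $t<Q(u)\le\theta$ and $pu\le v(t)<u$. Thus $av(t)\ge pM/(2^{11}\Gamma^2)\ge2m$, and Eq. 5 gives

$$m\le av(t)/2\le k(t)\le33\,av(t).$$

If $u=\alpha$, some sampled point has $F\le Q(\alpha)-\eta$. Since $2\zeta<\eta$, the algorithm wins.

Otherwise, note that $I$ contains $\lceil\log_2(2/p)\rceil$ consecutive closed intervals of length $7\zeta$. The function $v$ cannot double on each of them. So one of them, written $[\tau-2\zeta,\tau+5\zeta]$, satisfies $v(\tau+5\zeta)\le2v(\tau-2\zeta)$. Then $\hat k(\tau-\zeta)\ge av(\tau-2\zeta)/2\ge m$, and

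$$\hat k(\tau+4\zeta)\le33\,av(\tau+5\zeta)\le\min\big(132\,\hat k(\tau-\zeta),\ 33au\big).$$

Since $33au\le33M/(2^{10}\Gamma)\le M/(16\Gamma)$, Eq. 6 holds. □

## 5 Upper Bounds for Noisy Optimization

An accepted race must be turned into a faithful generator for the next level. We give two constructions, both under the conclusions of Lemma 2. The first uses no requests. The second uses requests, but its $\Gamma$ does not depend on the dimension.

**Lemma 4 (Hull generator).** *If $\rho=4^{-D}$, the uniform law on $P+\frac12(P-P)$ is $(\tau,2^{15}6^D)$-faithful.*

**Proof.** Fix a direction, and let $w$ be the width of $K_\tau$ in that direction. Up to a null set, each of the two extreme slices of $K_\tau$ of thickness $w/4$ contains a copy of $K_\tau$ scaled by $1/4$. So $P$ meets both corresponding halfspaces.

Thus $P$ has width at least $w/2$, and $K_\tau$ extends beyond $P$ by at most $w/4$. Comparing support functions gives $K_\tau\subset P+\frac12(P-P)$.

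The latter set lies in a translate of $\frac32(P-P)$. By the Rogers–Shephard inequality $\mathrm{vol}(P-P)\le4^D\mathrm{vol}\,P$ [19], its volume is at most $6^D\mathrm{vol}\,P\le2^{15}6^D\mathrm{vol}\,K_\tau$. □

The second construction uses two classical facts.

- **Isoperimetry** [9,14]. If $\pi$ is a log-concave probability and $S_1,S_2,S_3$ partition $\mathbb R^D$, then $\pi(S_3)\ge\mathrm{dist}(S_1,S_2)\,\pi(S_1)\pi(S_2)/(C\,\mathbb E_\pi\|y\|)$.
- **Mixing** [13]. Consider a lazy reversible chain with conductance $\Phi$, started from a law at most $\Lambda$ times its stationary law. After $T$ steps, its total variation distance from stationarity is at most $\sqrt\Lambda(1-\Phi^2/2)^T$.

**Lemma 5 (Walk generator).** *If $\rho=1/4$, one can build from $(P,\tau,\zeta)$ a $(\tau,2^{17})$-faithful generator using at most $(D\ell)^C/\zeta^2$ requests per point, for $\zeta\le1$.*

**Proof.** *Step 1: rounding.* Let $K=K_{\tau+3\zeta}$. Fix a direction, and let $w_K$ and $w_P$ be the widths of $K$ and $P$ in that direction. By Lemma 2, the slab circumscribed about $P$ contains at least half of $K_\tau$, hence a fraction at least $2^{-16}$ of $K$.

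Every section of $K$ parallel to this slab has area at most $D\,\mathrm{vol}(K)/w_K$, as is seen by forming a double cone over it. Hence $w_K\le2^{16}Dw_P$.

By John's theorem, choose affine coordinates in which $\mathbb B\subset P\subset D\mathbb B$. With $\theta'=\tau+2\zeta$ and $R=2^{17}D^2$, we obtain

$$\mathbb B\subset K_{\theta'}\subset K_{\theta'+\zeta}\subset R\mathbb B.$$

*Step 2: a convex function that can be estimated.* The gauge of $K_t$ is $\|x\|_t=\inf\{s>0:x/s\in K_t\}$. For $t\ge\theta'$, it equals the length of $\{s\in(0,\|x\|]:F(x/s)>t\}$. Let $\chi(z)$ be $(z-\theta')/\zeta$ clipped to $[0,1]$. By Fubini's theorem,

$$N(x):=\frac1\zeta\int_{\theta'}^{\theta'+\zeta}\|x\|_t\,dt=\int_0^{\|x\|}\chi\big(F(x/s)\big)\,ds.\tag{8}$$

The first expression shows that $N$ is convex and positively homogeneous, with $\|x\|/R\le N(x)\le\|x\|$. In particular, $N$ is 1-Lipschitz. The body $W=\{N\le1\}$ contains $K_{\theta'}$ and lies in the closure of $K$.

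In the second expression, the integrand is monotone in $s$. Take a Riemann sum with $J$ points, estimating $F$ at precision $\zeta/J$ at each. This gives $\hat N(x)$ with

$$|\hat N(x)-N(x)|\le2\|x\|/J.\tag{9}$$

*Step 3: a walk with exact values.* Let $\pi$ have density $e^{-N}/(D!\,\mathrm{vol}\,W)$. Start at a uniform point of $\mathbb B$. From $y$, propose $y'$ uniformly in $y+\mathbb B$, and move there with probability $\frac12\min(1,e^{N(y)-N(y')})$. This chain is lazy and reversible for $\pi$, and every proposal is accepted with probability at least $1/(2e)$.

Two unit balls with centers at distance at most $1/(2D)$ share at least $3/4$ of their volume. The two corresponding transition laws therefore have common mass at least $3/(8e)>1/8$.

Given a set $S$, let $S_1\subset S$ and $S_2\subset S^c$ consist of the points that change side with probability below $1/16$. Then $\mathrm{dist}(S_1,S_2)\ge1/(2D)$, and the stationary flow from $S$ to $S^c$ is at least $\pi(S_3)/32$, where $S_3$ is the remaining set. Either $S_3$ contains half of $S$ or half of $S^c$, or isoperimetry applies with $\pi(S_1)\pi(S_2)\ge\pi(S)\pi(S^c)/4$. Since $\mathbb E_\pi\|y\|\le R\,\mathbb E_\pi N=RD$, we get $\Phi\ge1/(CD^2R)$.

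The starting law has $\Lambda\le e\,D!\,R^D$. So $T=(D\ell)^{O(1)}$ steps bring the chain within $1/(2n)$ of $\pi$.

*Step 4: the walk with estimates.* Run $T$ steps, using fresh values of $\hat N$ at both points in each step, with $J=8T(T+1)+16DR$. All points involved have norm at most $T+1$. By Eq. 9, each error is at most $1/(4T)$.

The probabilities of moving and of staying thus change by factors in $[1-\frac1{2T},\,e^{1/(2T)}]$. For staying, this uses the fact that its probability is at least $1/2$. Hence the law of the endpoint $y$ lies between $1/2$ and $2$ times that of the exact chain.

Draw $U$ uniformly in $[0,1]$, and output

$$\Big(1+\frac1{4D}\Big)\frac{U^{1/D}\,y}{\hat N(y)}=\sigma\,U^{1/D}\frac y{N(y)}.$$

Eq. 9 gives $1\le\sigma\le1+1/(2D)$, and $\sigma$ is independent of $U$. On $[0,1]$, the density of $\sigma U^{1/D}$ is therefore between $1/2$ and $1$ times that of $U^{1/D}$.

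If $y$ had law $\pi$, then $U^{1/D}y/N(y)$ would be uniform on $W$, by polar coordinates. So for $S\subset W$,

$$\frac{\mathrm{vol}\,S}{4\,\mathrm{vol}\,W}-\frac1n\le\nu(S)\le\frac{2\,\mathrm{vol}\,S}{\mathrm{vol}\,W}+\frac1n.$$

This is Eq. 4 with $\gamma=\mathrm{vol}\,X/(4\,\mathrm{vol}\,W)$, and Lemma 2(a) gives $\gamma v(\tau)\ge2^{-17}$. One point costs $(2T+1)J\lceil\ell J^2/\zeta^2\rceil$ requests. □

The error in Step 4 is multiplicative. The walk can therefore find a very small improving region without any increase in the precision of the evaluations.

---

**Algorithm 2.** Optimization of a noisy quasi-convex fitness. The only inputs are $X$, $n$ and $\delta$. Each of the two families below shares $n/2$ requests equally among its runs. A run starts with $\nu=\mu$ and repeats its stage until the stage fails to accept or the run's budget is spent.

- **Hull runs** ($\rho=4^{-D}$, $\Gamma=2^{15}6^D$), one for each integer $j\ge0$ with $4^j\le n$. A stage calls $Race(\nu,4^{j-i},2^{-i})$ for $i=0,\dots,j$ until one call accepts. It then replaces $\nu$ by the generator of Lemma 4.
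- **Walk runs** ($\rho=1/4$, $\Gamma=2^{17}$), one for each pair of powers of two $M,\ 1/\zeta\in[1,n]$. A stage calls $Race(\nu,M,\zeta)$. If it accepts, $\nu$ is replaced by the generator of Lemma 5.

Return the point with the smallest bound recorded in any run.

---

**Theorem 3 (One algorithm for all quasi-convex functions).** *For every quasi-convex fitness and every $\alpha\in(0,1]$, Algorithm 2 returns a point of rank less than $\alpha$ with probability at least $1-\delta$, provided that*

$$n\ge\log\frac2\alpha\cdot\min\Big(C^D\ell^7\,H(\alpha),\ (D\ell)^C\,\bar H(\alpha)\Big).$$

**Proof.** The initial generator is $(\pi/2,\Gamma)$-faithful. By Lemmas 2, 4 and 5, each accepted stage yields a faithful generator and divides $v(\theta)$ by at least 4. By Lemma 2(c), the algorithm wins within $O(\log(2/\alpha))$ accepted stages of any one run. It suffices to find a run that can afford this many stages, and whose stages accept until the algorithm wins.

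*Hull runs.* Suppose that the first term attains the minimum, so $H\le n$. For $u\ge\alpha$,

$$\frac1H\le V(u)\le\sum_{i\ge1}2^{-i}\big(Q(u)-Q(2^{-i}u)\big)^2.$$

The terms with $2^{-i}\le1/(10H)$ sum to at most $1/(2H)$. So there is $p>1/(10H)$, depending on $u$, for which $\eta=Q(u)-Q(pu)$ satisfies $1/(p\eta^2)=O(H\ell)$.

Here $\Gamma^2m=e^{O(D)}\ell$. We can therefore choose $j$, independently of $u$, with $4^j=e^{O(D)}H\ell^4$ and such that one of the pairs $(4^{j-i},2^{-i})$ satisfies Eq. 7. By Lemma 3, every stage of run $j$ accepts or wins. A stage costs $O(4^j\ell^2)$ requests, and the run receives $\Omega(n/\ell)$. This is enough.

*Walk runs.* Suppose that the second term attains the minimum. By Eq. 1, there are $p$ and $\eta$ with $1/(p\eta^2)\le2\bar H$ and $Q(u)-Q(pu)\ge\eta$ for all $u\ge\alpha$.

Take the smallest powers of two $M$ and $1/\zeta$ satisfying Eq. 7. By Lemma 3, every stage of this run accepts or wins. By Lemma 5, a stage costs $M(D\ell)^{O(1)}/\zeta^2=(D\ell)^{O(1)}\bar H$ requests. The run receives $\Omega(n/\ell^2)$, which is enough. □

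The models of [20] are recovered below, with the Euclidean distance replaced by any convex function.

**Corollary 1 (Transformed convex functions).** *Let $f=g\circ h$, where $h:X\to[0,1]$ is convex with $h(x^*)=0$, and $g$ is continuous and increasing. Neither function is known. Put $\tilde g=\arcsin\sqrt g$ and*

$$\omega=\inf_{\epsilon\le r\le1}\Big[\tilde g(r)-\tilde g\big((1-\tfrac1{2D})r\big)\Big].$$

*If $n\ge(D\ell)^C\omega^{-2}\log(2/\epsilon)$, the output of Algorithm 2 satisfies $h\le\epsilon$ with probability at least $1-\delta$.*

**Proof.** We may assume $\sup h>\epsilon$. Contracting $X$ towards $x^*$ shows that $\alpha:=\mu(h\le\epsilon)\ge\epsilon^D$. Likewise, $\mu(h\le(1-\frac1{2D})r)\ge\frac12\mu(h\le r)$. Hence $Q(u)-Q(u/2)\ge\omega$ for $u\ge\alpha$, so $\bar H(\alpha)\le2/\omega^2$. Apply Theorem 3. □

For $g(r)=c+\lambda r^q$ with $q>0$ fixed, this gives $\omega^{-2}=O\big(D^2(c+\lambda\epsilon^q)/(\lambda\epsilon^q)^2\big)$. When $g\le1/2$, these profiles are $O(D)$-regular.

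Finally, consider unconstrained optimization. Let $X=\mathbb R^D$, and let $\mu$ be the standard Cauchy law, that of $(Z_1,\dots,Z_D)/|Z_0|$ for independent standard Gaussians $Z_i$. Ranks and profiles are defined as before. Theorem 1 remains valid with the same proof.

**Theorem 4 (A bound independent of the dimension).** *For the Cauchy law, there is an algorithm with the following property. For every $D$, every quasi-convex fitness and every $\alpha$, it returns a point of rank less than $12\alpha$ with probability at least $1-2\delta$, provided that*

$$n\ge\big(\ell+\log(2/\alpha)\big)^C\,\bar H(\alpha).$$

**Proof.** Let $G$ be a $(D+1)\times d$ standard Gaussian matrix, with rows indexed from 0. On the half-ball $X'=\{y\in\mathbb R^d:\|y\|\le1,\ (Gy)_0>0\}$, define

$$\psi(y)=\big((Gy)_1,\dots,(Gy)_D\big)/(Gy)_0.$$

Preimages of convex sets under $\psi$ are convex, so $f\circ\psi$ is quasi-convex.

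For every power of two $d\le n$, the algorithm draws $\lceil\log_2(1/\delta)\rceil$ such matrices and performs the walk runs on each $f\circ\psi$. All runs share the budget equally and use one record of upper bounds.

Assume $12\alpha\le1$, since otherwise there is nothing to prove. Choose $p,\eta$ as in the analysis of the walk runs, and let $L=\lceil\log_2(1/(p\alpha))\rceil$. Let $\mu'$ be the image under $\psi$ of the uniform law on $X'$.

*A fixed set keeps its measure.* Let $\mu(S)\ge2^{-L}$. The cone $\tilde S=\{z:z_0>0,\ (z_1,\dots,z_D)/z_0\in S\}$ has Gaussian measure $s=\mu(S)/2$. Also $\mu'(S)=2\,\mathbb P_e(Ge\in\tilde S)$ for a uniform unit vector $e$, so $\mathbb E\mu'(S)=\mu(S)$.

By Gaussian hypercontractivity [17, Chapter 11], two standard Gaussian vectors with correlation $r$ both lie in $\tilde S$ with probability at most $s^{2/(1+|r|)}\le s^2e^{t|r|}$, where $t=2(L+1)$.

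For independent uniform unit vectors, $r=e\cdot e'$ satisfies $\mathbb Er^2=1/d$ and $\mathbb Ee^{zr}\le e^{z^2/(2d)}$. If $d\ge t^2$, the Cauchy–Schwarz inequality gives

$$\frac{\mathrm{Var}\,\mu'(S)}{\mu(S)^2}\le\mathbb Ee^{t|r|}-1\le\mathbb E\big[t|r|e^{t|r|}\big]\le\frac{4t}{\sqrt d}.$$

*The profile is preserved.* For $0\le j\le L$, choose $S_j$ of measure $2^{-j}$ with $\{F<Q(2^{-j})\}\subset S_j\subset K_{Q(2^{-j})}$. Take the smallest power of two $d\ge2^{12}(L+1)^4$.

By Chebyshev's inequality, with probability at least $1/2$ all the ratios $\mu'(S_j)/\mu(S_j)$ lie in $[1/2,3/2]$. So one of the matrices has this property with probability at least $1-\delta$. Fix it, and let $v'(\theta)=\mu'(K_\theta)$.

Sandwiching $K_\theta$ between consecutive sets $S_j$ gives $v/4\le v'\le3v$ wherever $v\ge2^{-L}$. Elsewhere, $v'\le\frac32\,2^{-L}$.

If $v'(\theta)\ge3\alpha$, it follows that $v(\theta)\ge\alpha$. Then $v(\theta-\eta)\ge pv(\theta)\ge2^{-L}$, and so $v'(\theta-\eta)\ge pv'(\theta)/12$. Thus $f\circ\psi$ satisfies $\bar H(3\alpha)\le12/(p\eta^2)$.

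Since $d=O((\ell+\log(2/\alpha))^4)$, the analysis of the walk runs yields a recorded bound $\theta$ with $v'(\theta)<3\alpha$. This implies $v(\theta)<12\alpha$. □

## 6 Discussion

Table 1 collects the results. In fixed dimension, which is the setting of [20], adaptivity costs only logarithmic factors on the entire quasi-convex class. Knowing the transformation, the noise level, or even the whole distribution of fitness values does not help in the worst case. No such problem is harder than the hardest one-dimensional problem with the same profile, up to these factors.

**Table 1.** Worst-case number of requests among quasi-convex functions with a given profile. Powers of $\ell$ and $\log(2/\alpha)$, and constant factors in the target rank, are omitted. "Regular" means that $\kappa$ in Eq. 3 is constant.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Fixed $D$, every profile | $H$ | $H$ |
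| Any $D$, every profile | $H$, and $e^{\Omega(D)}H$ for some profiles | $\min(e^{O(D)}H,\ \mathrm{poly}(D)H^2)$ |
| Any $D$, regular profiles | $H$ | $\mathrm{poly}(D)H$ |
| Cauchy law, any $D$, every profile | $H$ | $H^2$ |
| Cauchy law, any $D$, regular profiles | $H$ | $H$ |

These statements have three limits. First, optimality is relative to all functions with a given profile, so known extra structure, such as spherical symmetry, can permit faster algorithms. Second, Theorem 4 concerns ranks: locating the optimum to a fixed distance generally requires $\log(1/\alpha)$ to grow with $D$. Third, the polynomial in Lemma 5 has a large degree, and the methods of [16] are much faster on convex functions.

Two questions remain open: (i) the smallest $q$ for which $\mathrm{poly}(D)H^q$ requests always suffice, up to logarithms, which Theorems 2 and 3 place in $[4/3,2]$; and (ii) the best power of $D$ for regular profiles.
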